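\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LX}{\mathbb{L}_X}
\newcommand{\LZ}{\mathbb{L}_Z}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\diamond$\medskip}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1}: [\textit{#2}] }

\title{\bf Universal Learning for Weakly Continuous Borel MDPs:\\
Identifiability and Exactly Optimal Adaptive Control}
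\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average cost control of a Markov decision process on standard Borel spaces when the transition kernel is only known to be weakly continuous. For a compact, uniformly mixing class of kernels with a known exploration policy, Mrani-Zentar and Y\"uksel obtained near-optimal adaptive control and Bayesian identifiability, both for prior-almost every kernel. We strengthen both conclusions and dispense with the class. First, we construct one policy that is exactly optimal, almost surely and in expectation, for every weakly continuous kernel whose optimal cost does not depend on the initial state. On a compact state space nothing else is required; otherwise a drift or a Dobrushin condition suffices. Examples show that none of these hypotheses can be removed. Second, we construct one prior whose posterior identifies every weakly continuous kernel, including deterministic and other singular kernels, uniformly on compact sets. The data may come from any policy that visits all open sets infinitely often. When the model also communicates, our policy does so, and optimality and identification hold on the same trajectory. The results are asymptotic.
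\end{abstract}

\section{Introduction}

A controller that does not know its transition kernel has to learn from the trajectory it is controlling. Under the average cost criterion, one may hope that this learning is eventually free. On general state spaces, results of this kind have relied on structural information. Examples are a parametric model \cite{HL87,DPS,Kim,BK}, a known system equation with an unknown noise law \cite{Gordienko}, and H\"older continuity in total variation together with a bounded relative value function \cite{OR}. Ryabko and Hutter \cite{RH06,RH08} allow very general dynamics, but their class of models must be countable, and they ask when this restriction can be lifted.

Two recent papers work under weak continuity. Kara and Y\"uksel \cite{KY} show that quantized Q-learning is near optimal on compact spaces under a minorization condition. Mrani-Zentar and Y\"uksel \cite{MY}, whose work is our starting point, place a prior on an equicontinuous class of kernels that is compact in the uniform bounded Lipschitz metric. Their controller knows an \emph{exhaustive} policy, that is, one whose invariant law charges every nonempty open set of state-action pairs, and this policy must be ergodic under every candidate kernel. They prove that the posterior concentrates near the true kernel \cite[Section 3.1]{MY}. Adding a Dobrushin mixing condition that is uniform over the class, they obtain near-optimal adaptive policies, and exactly optimal ones for finite classes \cite[Section 3.2]{MY}. Their argument, like that of Doob \cite{Doob}, applies to prior-almost every kernel.

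Consistency of a posterior at a \emph{given} kernel is usually proved, following Schwartz \cite{Schwartz}, for transition densities in the Kullback--Leibler support of the prior; see \cite{GT,AW,CW}. De Blasi and Walker \cite{DW} obtain convergence of conditional densities that is uniform in the conditioning variable, using partitions that depend on the data. These results concern densities, whereas the weakly continuous kernels on an uncountable space have no common dominating measure. Without densities, tail-free priors are weakly consistent at every law of an i.i.d.\ sample \cite{Freedman,Fabius}, and Yakowitz \cite{Yakowitz} gives a non-Bayesian, pointwise consistent estimator for ergodic chains.

In this paper we show that near optimality can be replaced by exact optimality, and almost every kernel by every kernel. The controller needs neither a class of candidates nor an exploration policy, and on a compact state space no mixing condition is needed.

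\subsection{Notation}
(i) The state space $\X$ is a Borel subset of a Polish space, $\U$ is the action space, and $\K=\X\times\U$. For a kernel $M$ from $\K$ to $\X$ we write $Mf(z)=\int f(y)M(dy|z)$.
(ii) $\mathcal{P}(\X)$ carries the weak topology, metrized by the bounded Lipschitz metric $\rho$.
(iii) We embed $\X$ in the Hilbert cube. This gives a compatible totally bounded metric $d$ and a compact closure $\bar{\X}$ in which $\X$ is Borel. Balls and diameters in $\X$ and $\K$ refer to $d$ and to a product metric built from it.
(iv) $\mathbf{H}$ is a countable dense subset of $C(\bar{\X};[0,1])$ that is closed under $h\mapsto1-h$. It generates the weak topology of $\mathcal{P}(\X)$.
(v) We fix countable bases of nonempty open sets in $\X$ and $\K$, and call their members \emph{basic}.
(vi) $A^\circ$ is the interior of $A$, and $\chi_A$ is its indicator.

\subsection{Problem Definition}
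Write $Z_t=(X_t,U_t)$. Given $Z_0,\dots,Z_t$, the next state has law $\T(\cdot|Z_t)$, where $\T$ is unknown. A policy $\gamma$ draws $U_t$ from a Borel stochastic kernel given $(Z_0,\dots,Z_{t-1},X_t)$. Its cost and the optimal cost are
\[
J(\T,x,\gamma)=\limsup_{t\to\infty}\frac1tE_x^\gamma\Big[\sum_{s<t}c(Z_s)\Big],
\qquad J^*(x)=\inf_\gamma J(\T,x,\gamma).
\]
Thus $J^*$ is the performance of a controller that knows $\T$. The following is in force unless we say otherwise.

\begin{assumption}\label{A:standing}
(a) $\U$ is a compact metric space and $c:\K\to[0,1]$ is continuous.
(b) $\T$ is weak Feller: $\T f$ is continuous whenever $f$ is bounded and continuous.
\end{assumption}

Up to a scaling of $c$, this is the standing assumption of \cite{MY}. Let $N_t(R)=\sum_{s<t}\chi_R(Z_s)$. Let $\LX\subseteq\X$ and $\LZ\subseteq\K$ be the sets of limit points of $(X_t)$ and $(Z_t)$. In particular, $\LZ=\K$ exactly when every nonempty open subset of $\K$ is visited infinitely often.

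\subsection{Contributions}
\begin{itemize}
\item \textbf{Exactly Optimal Adaptive Control.} We construct a policy $\gamma^\star$ that uses only the spaces and the observed states and costs. On every stable trajectory (Definition \ref{D:stable}; all trajectories are stable if $\X$ is compact), its long-run average cost lies between $\inf_{\LX}J^*$ and $\sup_{\LX}J^*$ (Theorem \ref{T:control}). Hence it is exactly optimal when $J^*$ is constant (Corollary \ref{C:optimal}). This covers every kernel allowed by the adaptive control theorems of \cite{MY,KY}, and also systems that do not mix at all. Proposition \ref{P:sharp} shows that no hypothesis of the corollary can be removed.

\item \textbf{Bayesian Identifiability of Every Kernel.} We construct a prior $\Theta^\star$ that depends only on the spaces. For every weak Feller kernel and every policy, its posterior converges to the true kernel uniformly on compact subsets of $\LZ^\circ$ (Theorem \ref{T:prior}). No estimator can achieve this for all kernels outside $\LZ$. For arbitrary priors we prove the same conclusion almost everywhere (Proposition \ref{P:doob}), and show that it can fail at a kernel in the support of the prior (Example \ref{E:bad}).
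\end{itemize}

Several ingredients are borrowed. Comparing policies by running them over long stretches is the approach of de Farias and Megiddo \cite{FM}. Abandoning an optimistic choice when its realized performance falls short appears in \cite{RH06,ALB}. Our concatenation of blocks of state-dependent length is in the spirit of the proof of the subadditive ergodic theorem in \cite{KW}. Hierarchical priors on partitions with rapidly decreasing weights were studied by Diaconis and Freedman \cite{DF}. For control, the new point is that weak continuity turns pointwise bounds on $J^*$ into a uniformly good member of a fixed countable family of strategies. For identification, it is a prior that allows candidates to be compared with one another and never with the true kernel, which may have no density.

\section{Regularity Results: Partitions, Finite Plans and Stability}

This section collects the tools used in Sections \ref{S:bayes} and \ref{S:control}. We often use the following consequence of Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Let $(Y_i)$ be adapted, with values in an interval of length $L$, and let $(I_i)$ be predictable and $\{0,1\}$-valued. If the conditional mean of $Y_i$ given the past is at most $-\eta<0$ whenever $I_i=1$, then
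\begin{equation}\label{E:H}
P\Big(\sup_n\sum_{i\le n}I_iY_i>y\Big)\le e^{-8\eta y/L^2},\qquad y\ge0.
\end{equation}

\subsection{Partitions and a criterion for convergence of kernels}

\begin{lemma}\label{L:part}
A totally bounded metric space has finite Borel partitions $\mathcal{A}_0,\mathcal{A}_1,\dots$ such that $\mathcal{A}_0$ is trivial, each partition refines the previous one, every cell has nonempty interior, and the cells of $\mathcal{A}_k$ have diameter at most $2^{-k}$ for $k\ge1$.
\end{lemma}

\pf Call $A$ regular if $A\subseteq\overline{A^\circ}$. Let $A$ be regular, let $G$ be open, and put $F=\overline{A^\circ\cap G}$. Then $A\cap F$ is regular and its diameter is at most that of $G$. The remainder $A\setminus F$ is regular and its interior misses $G$. Repeat this on the remainder as $G$ runs through a finite open cover by sets of diameter at most $2^{-k}$. The last remainder is regular with empty interior, so it is empty. Splitting each cell of $\mathcal{A}_{k-1}$ in this way and discarding empty pieces gives $\mathcal{A}_k$. \done

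\begin{lemma}\label{L:crit}
Let $C\subseteq\K$ be compact and let $\Pi_t$ be probability measures on a set of kernels. Suppose that for all $z\in C$, $h\in\mathbf{H}$ and $\delta>0$ there is a neighborhood $G$ of $z$ with $\Pi_t(\inf_GMh<\T h(z)-\delta)\to0$. Then, for every $\epsilon>0$,
\begin{equation}\label{E:cons}
\Pi_t\Big(M:\ \sup_{z\in C}\rho\big(M(\cdot|z),\T(\cdot|z)\big)>\epsilon\Big)\to0 .
\end{equation}
\end{lemma}

\pf Fix $z\in C$. Since $\mathbf{H}$ is closed under $h\mapsto1-h$, there are $\delta>0$ and finitely many $h\in\mathbf{H}$ such that the inequalities $\int h\,d\mu\ge\T h(z)-\delta$ imply $\rho(\mu,\T(\cdot|z))\le\epsilon/2$. Intersect the corresponding neighborhoods, and shrink the intersection so that $\T$ stays within $\epsilon/2$ of $\T(\cdot|z)$ on it. With $\Pi_t$-probability tending to one, $M$ is within $\epsilon$ of $\T$ throughout this neighborhood. Finitely many such neighborhoods cover $C$. \done

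\subsection{A countable family of finite plans}

Let $u_1,u_2,\dots$ be dense in $\U$ and let $\Delta_m$ be the probability simplex in $\mathbb{R}^m$. For each $m$, fix a countable dense subset of $C(\bar{\X};\Delta_m)$. We call its members \emph{rules}; the rule $\varphi$ selects $u_i$ with probability $\varphi_i(x)$. A \emph{plan} $\pi$ is a finite sequence of rules, applied one after another. Its length is $|\pi|$, and $v^\pi(x)$ is its expected total cost from $x$. There are countably many plans, and each $v^\pi$ is continuous by Assumption \ref{A:standing}.

\begin{lemma}\label{L:plan}
If $J^*(x)<\lambda$, there are a plan $\pi$ with $|\pi|\ge1$ and a basic set $G\ni x$ such that $v^\pi\le\lambda|\pi|$ on $G$.
\end{lemma}

\pf Put $v_0=0$, $q_n=c+\T v_{n-1}$ and $v_n=\min_uq_n(\cdot,u)$. These functions are bounded and continuous. No policy has an expected $n$-stage cost below $v_n$, so $v_n(x)<\lambda n$ for some $n\ge1$. Since $v^\pi$ is continuous, it suffices to show that
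\[
\inf_{|\pi|=n}\int v^\pi d\mu\le\int v_n\,d\mu\qquad\text{for all }\mu\in\mathcal{P}(\X).
\]
We use induction on $n$; the case $n=0$ is trivial. Let $\delta>0$. As $\min_{i\le m}q_n(\cdot,u_i)\downarrow v_n$, there are $m$ and a Borel map $\varphi:\X\to\Delta_m$ with
\[
\int\sum_i\varphi_i\,q_n(\cdot,u_i)\,d\mu<\int v_n\,d\mu+\delta .
\]
We may take $\varphi$ to be a rule: approximate it in $L^1(\mu)$ by a continuous map on $\bar{\X}$, project onto $\Delta_m$, and approximate uniformly. Let $\mu'$ be the law of $X_1$ when $X_0\sim\mu$ and $\varphi$ is used. Choose $\pi'$ of length $n-1$ with $\int v^{\pi'}d\mu'\le\int v_{n-1}\,d\mu'+\delta$. The plan $\pi=(\varphi,\pi')$ satisfies $\int v^\pi d\mu\le\int v_n\,d\mu+2\delta$. \done

\subsection{Stable trajectories}

On a noncompact space, the state may keep moving to regions about which nothing has been learned. The next definition excludes this. It is a quantitative form of tightness of the empirical measures.

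\begin{definition}\label{D:stable}
A sequence $(x_s)$ in $\X$ is \emph{stable} if the following holds. For every $\epsilon>0$ and every open cover of $\X$, there are a finite subfamily, with union $O$, and constants $C<\infty$ and $\theta\in[0,1)$ such that
\[
\#\{s\in I:x_s\notin O\}\le\epsilon|I|+Ct^\theta
\]
for all $t\ge1$ and all intervals of integers $I\subseteq[0,t]$.
\end{definition}

\begin{assumption}\label{A:stab}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\X$ is compact.
\item[(b)] There is $\beta<1$ with $|\T(A|z)-\T(A|z')|\le\beta$ for all Borel $A$ and all $z,z'\in\K$.
\item[(c)] There are $\beta\in[0,1)$, $b<\infty$ and $V:\X\to[0,\infty)$ with compact sublevel sets such that $\T V(x,u)\le\beta V(x)+b$ on $\K$.
\end{itemize}
\end{assumption}

Condition (b) is the Dobrushin condition of \cite{MY}, here imposed on the true kernel alone. It follows from the minorization condition of \cite{KY}. The controller is not told which case holds, nor $\beta$, $b$ or $V$.

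\begin{proposition}\label{P:stab}
Under Assumption \ref{A:stab}, for every policy and initial state, $(X_t)$ is almost surely stable.
\end{proposition}

\pf This is proved in the Appendix. \done

\begin{lemma}\label{L:lower}
For every policy and initial state, the following holds almost surely. If $(X_t)$ is stable, then $\LX\ne\emptyset$ and $\liminf_tt^{-1}\sum_{s<t}c(Z_s)\ge\inf_{\LX}J^*$.
\end{lemma}

\pf We use the standard occupation measure argument. Let $\nu_t=t^{-1}\sum_{s<t}\delta_{Z_s}$. By the martingale strong law, almost surely
\begin{equation}\label{E:inv}
\int\big(\T h(x,u)-h(x)\big)\,\nu_t(dx,du)\to0\qquad\text{for all }h\in\mathbf{H}.
\end{equation}
Fix a stable trajectory with this property. Choose a subsequence that attains the lower limit and along which $\nu_t\to\nu$ in $\mathcal{P}(\bar{\X}\times\U)$. Let $\mu$ be the first marginal of $\nu$.

Let $F\subseteq\bar{\X}\setminus\X$ be compact and $\epsilon>0$. The open sets $\{x\in\X:d(x,F)>1/m\}$ increase to $\X$. Stability and the portmanteau theorem give $\mu(d(\cdot,F)<1/m)\le\epsilon$ for some $m$. So $\mu(F)=0$, and $\mu(\X)=1$ by inner regularity. Hence $\nu_t\to\nu$ in $\mathcal{P}(\K)$ along the subsequence. Also $\mu(\LX)=1$, because $\X\setminus\LX$ is a countable union of open sets that are each visited finitely often.

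Write $\nu(dx,du)=\mu(dx)\gamma_\nu(du|x)$. By \eqref{E:inv} and the weak Feller property, $\mu$ is invariant under the stationary policy $\gamma_\nu$. Birkhoff's theorem and bounded convergence give
\[
\int c\,d\nu=\int J(\T,x,\gamma_\nu)\,\mu(dx)\ge\inf_{\LX}J^* .
\]
The left side is the lower limit in the statement. \done

\section{Bayesian Learning: Identifiability of Every Kernel}\label{S:bayes}

Given a prior $\Theta$, let $\Theta_t$ be the posterior after $Z_0,\dots,Z_{t-1},X_t$ have been observed.

\begin{definition}
Fix a policy and an initial state. The posterior \emph{identifies} $\T$ if, almost surely under $\T$, the convergence \eqref{E:cons} holds with $\Pi_t=\Theta_t$ for all $\epsilon>0$ and all compact $C\subseteq\LZ^\circ$.
\end{definition}

If $\X$ is compact and $\LZ=\K$, this is convergence in the uniform bounded Lipschitz metric of \cite{MY}.

\begin{remark}
Nothing of this kind is possible outside $\LZ$, unless $\X$ is a single point. Let $G$ be basic, $z\in G$ and $\mu\ne\T(\cdot|z)$. Let $\phi:\K\to[0,\frac12]$ be continuous, positive at $z$ and zero off $G$. The kernel $\T'=(1-\phi)\T+\phi\mu$ is weak Feller and differs from $\T$ at $z$. The likelihood ratio of $\T$ to $\T'$ up to time $t$ is at most $2^{N_t(G)}$. On the event that $G$ is visited finitely often, the law under $\T$ is therefore absolutely continuous with respect to the law under $\T'$. If this event has positive probability under $\T$, no estimator is consistent at $z$ on it for both kernels.
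\end{remark}

\subsection{Arbitrary priors}

We first note that the almost-everywhere result of \cite{MY} needs no compactness, equicontinuity or ergodicity. The proof follows the plan of \cite{Doob,MY}, which is to recover the kernel from the infinite trajectory.

\begin{proposition}\label{P:doob}
Let $\Theta$ be a prior on a jointly measurable family of weak Feller kernels indexed by a standard Borel space. For every policy and initial state, the posterior identifies $\Theta$-almost every $\T$.
\end{proposition}

\pf Work under the joint law of $\T\sim\Theta$ and the trajectory. Fix $h\in\mathbf{H}$ and a basic set $G\subseteq\K$. The functional $\ell(M)=\inf_GMh$ is measurable, since the infimum can be taken over a countable dense set. On the event $\{G\subseteq\LZ\}$ define, for basic $G'\subseteq G$,
\[
\hat h(G')=\limsup_t\frac1{N_t(G')}\sum_{s<t}\chi_{G'}(Z_s)h(X_{s+1}).
\]
The martingale strong law gives $\inf_{G'}\T h\le\hat h(G')\le\sup_{G'}\T h$ almost surely on this event. By continuity, $\ell(\T)=\inf_{G'}\hat h(G')$ there. Both this expression and the event are determined by the trajectory. L\'evy's convergence theorem therefore gives $\Theta_t(\ell\ge q)\to\chi_{\{\ell(\T)\ge q\}}$ for all rational $q$, almost surely on the event. There are countably many pairs $(h,G)$, so Lemma \ref{L:crit} and Fubini's theorem finish the proof. \done

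The exceptional set may contain kernels in the support of the prior, even under the hypotheses of \cite{MY}. Inconsistency of this kind goes back to Freedman \cite{Freedman}.

\begin{example}\label{E:bad}
Let $\X=[0,1]$, let $\U$ be a point, and let $r_1,r_2,\dots$ be the Rademacher functions. Let $M_k(\cdot|z)$ have density $m_k$ for all $z$, where $m_1=1+0.1r_1$ and $m_k=1+0.9r_k$ for $k\ge2$. Put $\Theta(M_k)=2^{-k}$ and let $\T(\cdot|z)$ be Lebesgue measure. Then $M_k\to\T$, so the class $\{\T,M_1,M_2,\dots\}$ is compact and $\T$ is in the support of $\Theta$. Each member generates i.i.d.\ states with full support. For $k\ge2$,
\[
\int_0^1\sqrt{m_k/m_1}\,dy\le\frac{\sqrt{1.9}+\sqrt{0.1}}{2\sqrt{0.9}}<0.9 .
\]
Under $\T$, the mean of $\sum_{k\ge2}(\Theta_t(M_k)/\Theta_t(M_1))^{1/2}$ is thus $O(0.9^t)$. Hence $\Theta_t(M_1)\to1$ almost surely.
\end{example}

\subsection{A universal prior}

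\begin{theorem}\label{T:prior}
There is a prior $\Theta^\star$, depending only on $\X$ and $\U$, whose posterior identifies every weak Feller kernel $\T$, for every policy and every initial state. The prior is carried by countably many kernels with strictly positive densities with respect to one measure, so Bayes' formula defines the posterior for all data.
\end{theorem}

\noindent\textbf{Description of the prior}

\smallskip
\emph{Densities.} Let $(\mathcal{A}_k)$ and $(\mathcal{Q}_k)$ be partitions of $\K$ and $\X$ as in Lemma \ref{L:part}. Fix $\psi\in\mathcal{P}(\X)$ with full support, and let $E_k$ be conditional expectation under $\psi$ given $\mathcal{Q}_k$. The $\mathcal{Q}_k$-measurable probability densities form a compact finite-dimensional set. Choose a finite $2^{-k}$-net $\mathcal{D}_k$ of this set in the supremum norm, made of strictly positive densities, with $\{1\}=\mathcal{D}_0\subseteq\mathcal{D}_1\subseteq\cdots$. For a density $p$, let $[p]_k$ be a fixed element of $\mathcal{D}_k$ nearest to $E_kp$. Then
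\begin{equation}\label{E:round}
\|[p]_k-E_kp\|_\infty\le2^{-k},\qquad [p]_k=p\ \text{ if }p\in\mathcal{D}_k.
\end{equation}

\emph{Configurations.} The cells of $\mathcal{A}_k$ are the nodes of depth $k$ of a rooted tree. A set that occurs at two depths counts as two nodes, and $|A|$ denotes the depth of the node $A$. Enumerate the nodes in order of nondecreasing depth.

A \emph{configuration} $\omega$ is a finite nonempty set of nodes, called \emph{sites}, none of which lies below another, together with a \emph{label} $p_S\in\mathcal{D}_{|S|}$ for each site $S$. A node is \emph{internal} if a site lies strictly below it. A \emph{leaf} is a non-internal node that is the root or has an internal parent. The leaves partition $\K$, and every site is a leaf.

Each leaf has an \emph{owner}. A site owns itself. Any other leaf is owned by the last site, in the enumeration, that lies below its parent. For $z$ in a leaf $L$ with owner $S$, put
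\[
m_\omega(y|z)=[p_S]_{|L|}(y),\qquad M_\omega(dy|z)=m_\omega(y|z)\psi(dy).
\]
A leaf without a label of its own thus borrows a nearby label, at its own resolution.

\emph{Weights.} The \emph{region} of a site is the union of the leaves that it owns. No leaf is deeper than its owner. So the region of a site of depth $k$ is a union of cells of $\mathcal{A}_k$, however deep the other sites are.

A \emph{type} of depth $k$ is a triple $\tau=(S,p,R)$, where $S\in\mathcal{A}_k$, $p\in\mathcal{D}_k$, and $R\supseteq S$ is a union of cells of $\mathcal{A}_k$. Let $F_\tau$ be the set of configurations in which $S$ is a site with label $p$ and region $R$. Let $n_k\ge k$ bound the number of types of depth $k$, and put
\[
b_k=\max_{p,q\in\mathcal{D}_k}\|\log(p/q)\|_\infty,\qquad
\Lambda_0=0,\qquad\Lambda_k=\Lambda_{k-1}+b_kn_k^2+n_k .
\]
The prior and its posterior are
\[
\Theta^\star(\omega)\propto\prod_{S\text{ site of }\omega}e^{-\Lambda_{|S|}},\qquad
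\Theta^\star_t(\omega)\propto\Theta^\star(\omega)\prod_{s<t}m_\omega(X_{s+1}|Z_s).
\]
The prior is proper, since its total weight is at most $\exp(\sum_kn_ke^{-\Lambda_k})<\infty$. We regard both as laws of the kernel $M_\omega$.

The two lemmas below use the same comparison. If $\omega\mapsto\omega'$ is injective on a set $F$ and $\Theta_t^\star(\omega)\le\alpha\,\Theta_t^\star(\omega')$ there, then $\Theta_t^\star(F)\le\alpha$. The first lemma rules out deep sites with few observations. The second rules out wrong sites with many observations.

\begin{lemma}\label{L:delete}
Let $\tau=(S,p,R)$ be a type of depth $k\ge1$. If $N_t(R)\le n_k^2$, then $\Theta_t^\star(F_\tau)\le e^{-n_k}$.
\end{lemma}

\pf Let $A$ be the parent of $S$, and let $\omega\in F_\tau$. We define $\omega'$ in two cases.

If another site lies below $A$, delete the site $S$. The leaves do not change, and only those owned by $S$ change owner.

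Otherwise $S$ owns all children of $A$. Replace $S$ by the site $A$ with label $1$. The children of $A$ merge into one leaf, contained in $R$, and the other leaves do not change. Since $A$ precedes $S$ in the enumeration, a leaf that was not owned by $S$ keeps its owner.

In both cases $M_{\omega'}=M_\omega$ off $R$, and on $R$ both kernels use densities from $\mathcal{D}_k$. Therefore
\[
\Theta_t^\star(\omega)\le\exp\big(-\Lambda_k+\Lambda_{k-1}+b_kN_t(R)\big)\Theta_t^\star(\omega')\le e^{-n_k}\Theta_t^\star(\omega').
\]
The map is injective: to recover $\omega$, remove $A$ if it is a site of $\omega'$, and insert $S$ with label $p$. \done

\begin{lemma}\label{L:tilt}
Let $A$ be a node, let $f:\X\to[0,1]$ be $\mathcal{Q}_{k_0}$-measurable for some $k_0$, and let $\eta\in(0,1]$. Almost surely on the event that every node below $A$ is visited infinitely often,
\[
\Theta_t^\star\Big(\inf_AM_\omega f<\inf_A\T f-4\eta\Big)\to0 .
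\]
\end{lemma}

\pf Put $a=\inf_A\T f-2\eta$, and call $\omega$ \emph{bad} if $\inf_AM_\omega f<a-2\eta$. We may assume $a\ge0$, since otherwise no configuration is bad. Put $\kappa=1-e^{-\eta^2/2}$. Choose $K\ge\max(k_0,|A|+1)$ with $5\cdot2^{-K}\le\kappa$; then also $2^{-K}\le\eta$. Call $\omega$ \emph{deep} if all its leaves have depth at least $K$.

\step{1}{Reduction to deep configurations}
Given $\omega$, discard its sites of depth at most $K$. Then, for each leaf $L$ of $\omega$ with $|L|\le K$, make every node of depth $K$ inside $L$ a site, labeled by the density that $M_\omega$ uses on $L$. The result $\tilde\omega$ is a deep configuration. Leaves of depth greater than $K$ and their owners are unchanged, so $M_{\tilde\omega}=M_\omega$ by \eqref{E:round}.

The two configurations differ only in their labeled sites of depth at most $K$, for which there are finitely many possibilities. So the number of preimages of $\tilde\omega$ and the ratio of the prior weights are both bounded. For a constant $C_K$ and all $t$,
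\begin{equation}\label{E:pad}
\Theta_t^\star(\text{bad})\le C_K\,\Theta_t^\star(\text{bad and deep}).
\end{equation}

\step{2}{A bad deep configuration has a low site}
Let $\omega$ be bad and deep. Some leaf $L$ meeting $A$ has an owner $S$ whose label $p$ satisfies $\int f\,[p]_{|L|}\,d\psi<a-2\eta$. Since $f$ is $\mathcal{Q}_{|L|}$-measurable, \eqref{E:round} gives $\int fp\,d\psi\le a-\eta$. The parent of every leaf has depth at least $|A|$. Hence each leaf lies in the same cell of $\mathcal{A}_{|A|}$ as its owner, and the region of $S$ is contained in $A$.

Call a type $(S,p,R)$ \emph{low} if its depth is at least $K$, $R\subseteq A$ and $\int fp\,d\psi\le a-\eta$. Let $F'_\tau$ be the set of deep members of $F_\tau$. We have shown that
\begin{equation}\label{E:sum}
\Theta_t^\star(\text{bad and deep})\le\sum_{\tau\text{ low}}\Theta_t^\star(F'_\tau).
\end{equation}

\step{3}{Improving a low label at all resolutions}
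Let $\tau=(S,p,R)$ be low, of depth $k$, and put $w=e^{\eta(f-a)}\le e$. By Hoeffding's lemma,
\[
\int wp\,d\psi\le e^{-\eta^2+\eta^2/8}\le1-\kappa .
\]
So $\tilde p=wp+1-\int wp\,d\psi$ is a $\mathcal{Q}_k$-measurable density with $\tilde p\ge wp+\kappa$. Let $p'=[\tilde p]_k$. For $K\le l\le k$, the function $w$ is $\mathcal{Q}_l$-measurable, and \eqref{E:round} gives
\[
[p']_l\ \ge\ E_l\tilde p-2\cdot2^{-l}\ \ge\ wE_lp+\kappa-2\cdot2^{-l}\ \ge\ w[p]_l+\kappa-(2+e)2^{-l}\ \ge\ w[p]_l .
\]
Replacing the label of $S$ by $p'$ is injective on $F'_\tau$ and preserves the prior weight. It leaves the kernel unchanged off $R$, and on $R$ it multiplies the density by at least $w$. Hence
\begin{equation}\label{E:tilt}
\Theta_t^\star(F'_\tau)\le e^{-\eta W_t(R)},\qquad W_t(R)=\sum_{s<t}\chi_R(Z_s)\big(f(X_{s+1})-a\big).
\end{equation}

\step{4}{Summation over types}
On $R$ we have $\T f\ge a+2\eta$. Apply \eqref{E:H} to the variables $a+\eta-f(X_{s+1})$ with the indicators $\chi_R(Z_s)$. This gives
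\[
P\Big(\sup_t\big(\eta N_t(R)-W_t(R)\big)>y\Big)\le e^{-8\eta y}.
\]
Each such supremum is thus almost surely finite, and $\sum_kn_ke^{-8\eta n_k}<\infty$. By the Borel--Cantelli lemma there is an almost surely finite $C$ such that $W_t(R)\ge\eta N_t(R)-n_k-C$ for all $t$, all $k$ and all low types of depth $k$.

Fix such a trajectory in the event of the lemma. Each term of \eqref{E:sum} tends to zero by \eqref{E:tilt}, because $N_t(R)\ge N_t(S)\to\infty$. To dominate the terms, use Lemma \ref{L:delete} if $N_t(R)\le n_k^2$, and \eqref{E:tilt} otherwise. For all $t$,
\[
\Theta_t^\star(F'_\tau)\le e^{-n_k}+\exp\big(-\eta^2n_k^2+\eta(n_k+C)\big).
\]
There are at most $n_k$ types of depth $k$, and $n_k\ge k$, so these bounds are summable over $\tau$. Dominated convergence in \eqref{E:sum}, followed by \eqref{E:pad}, proves the lemma. \done

\noindent\textbf{Proof of Theorem \ref{T:prior}.}
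Outside one null set, Lemma \ref{L:tilt} holds for all nodes, all rational-valued $f$ and all rational $\eta$. Fix such a trajectory, $z\in\LZ^\circ$, $h\in\mathbf{H}$ and a rational $\eta\in(0,1]$. Since $h$ is uniformly continuous, there is such an $f$ with $\|f-h\|_\infty\le\eta$.

Choose $k\ge1$ so that the open ball of radius $2^{1-k}$ about $z$ lies in $\LZ$ and $\T h\ge\T h(z)-\eta$ on it. Let $G$ be the open ball of radius $2^{-k}$ about $z$. The finitely many cells of $\mathcal{A}_k$ that meet $G$ lie in the larger ball. Every node below them has nonempty interior contained in $\LZ$, and is therefore visited infinitely often. Applying Lemma \ref{L:tilt} to these cells gives
\[
\Theta_t^\star\Big(\inf_GM_\omega h<\T h(z)-7\eta\Big)\to0 .
\]
The theorem now follows from Lemma \ref{L:crit}. \done

\section{Adaptive Control: Exact Optimality without Mixing}\label{S:control}

In \cite{MY}, identification leads to control through a robustness theorem that requires uniform mixing. That theorem is not available here, and a model that does not communicate need not be identifiable. We therefore judge strategies by the costs they incur.

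\subsection{The adaptive policy}

A \emph{strategy} $\sigma$ is a finite, possibly empty, list of pairs $(G,\pi)$, where $G\subseteq\X$ is basic and $\pi$ is a plan with $|\pi|\ge1$. It is run as follows. Whenever no plan is in progress, start the plan of the first pair whose set $G$ contains the current state. If there is no such pair, apply $u_1$ for one step. Let $O_\sigma$ be the union of the sets in the list. Fix an enumeration $\sigma_1,\sigma_2,\dots$ of all strategies.

Fix $\xi\in\mathcal{P}(\U)$ with full support, and put $B_j=\lceil e^{\sqrt j}\rceil$. The policy $\gamma^\star$ proceeds in epochs $j=1,2,\dots$, each with two phases.
\begin{itemize}
\item \emph{Exploration}, for $B_j$ steps. Draw the actions independently from $\xi$.
\item \emph{Exploitation}, for $j^3B_j$ steps. Carry out the \emph{trials} $(l,i)\in\{1,\dots,j\}^2$ in lexicographic order until the phase ends. Trial $(l,i)$ starts $\sigma_i$ afresh. It \emph{fails} as soon as the sum of $c(Z_s)-l/j$ over its steps exceeds $B_j$, and then the next trial begins.
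\end{itemize}
A trial with $l=j$ cannot fail, so the policy is well defined. Let $t_j$ be the total length of the first $j$ epochs. We have $t_j\le2j^4B_j$, and the ratio of consecutive epoch lengths tends to one. Hence
\begin{equation}\label{E:time}
t_j^\theta=o(B_j)\ \text{ for every }\theta<1,\qquad t_{j+1}/t_j\to1 .
\end{equation}

\subsection{Optimality and simultaneous identification}

\begin{definition}
$\T$ \emph{communicates} if, for every $x\in\X$ and every nonempty open $O\subseteq\X$, some policy reaches $O$ from $x$ with positive probability.
\end{definition}

\begin{theorem}\label{T:control}
Let Assumption \ref{A:standing} hold, and apply $\gamma^\star$ from any initial state. Almost surely, if $(X_t)$ is stable, then
\begin{itemize}
\item[(i)] $\displaystyle\inf_{\LX}J^*\le\liminf_{t\to\infty}\frac1t\sum_{s<t}c(Z_s)\le\limsup_{t\to\infty}\frac1t\sum_{s<t}c(Z_s)\le\sup_{\LX}J^*$;
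\item[(ii)] $\LZ=\K$, provided that $\T$ communicates.
\end{itemize}
\end{theorem}

\pf The lower bound in (i) is Lemma \ref{L:lower}. Steps 1--3 prove the upper bound, and Step 4 proves (ii).

\step{1}{Costs of good strategies}
Fix rational $\lambda,\epsilon\in(0,1)$. Call $\sigma$ \emph{$\lambda$-good} if $v^\pi\le\lambda|\pi|$ on $G$ for each of its pairs $(G,\pi)$. Let $\sigma$ be $\lambda$-good, and let $n\ge1$ bound the lengths of its plans.

Suppose $\sigma$ is run indefinitely from some state. For the $i$th plan started, if there is one, let $Y_i$ be the sum of $c(Z_s)-\lambda$ over its steps, minus $\epsilon$. These variables lie in an interval of length $n$. Given the history at the start of the plan, the mean of $Y_i$ is at most $-\epsilon$. By \eqref{E:H}, the probability that some partial sum exceeds $B_j/2$ is at most $\exp(-4\epsilon B_j/n^2)$.

A trial of $\sigma$ starts at a stopping time and follows such a run until it is stopped. The same bound therefore applies to the plans completed in that trial. Epoch $j$ has at most $j$ trials of $\sigma$, and $\sum_jj\exp(-4\epsilon B_j/n^2)<\infty$. So, almost surely, for all large $j$ and every initial segment $I$ of a trial of $\sigma$ in epoch $j$,
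\begin{equation}\label{E:good}
\sum_{s\in I}c(Z_s)\le(\lambda+\epsilon)|I|+\frac{B_j}2+n+\#\{s\in I:X_s\notin O_\sigma\}.
\end{equation}
The last two terms pay for an unfinished plan and for the steps at which no plan could be started. There are countably many triples $(\lambda,\epsilon,\sigma)$. Fix a stable trajectory on which this conclusion holds for all triples with $\sigma$ $\lambda$-good.

\step{2}{Some strategy eventually never fails}
We may assume $\sup_{\LX}J^*<1$. Take rational $\lambda,\epsilon$ with $\sup_{\LX}J^*<\lambda<\lambda+2\epsilon<1$. By Lemma \ref{L:plan}, each $x\in\LX$ lies in a basic set $G$ on which some plan satisfies $v^\pi\le\lambda|\pi|$. Each $x\notin\LX$ lies in an open set that is visited finitely often. Together these sets cover $\X$.

Take the finite subfamily given by stability. Its sets of the first kind, with their plans, form a $\lambda$-good strategy $\sigma=\sigma_i$. Its other sets receive finitely many visits in total. By \eqref{E:time}, uniformly over intervals $I$ in epoch $j$,
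\[
\#\{s\in I:X_s\notin O_\sigma\}\le\epsilon|I|+o(B_j).
\]
For large $j$, the right side of \eqref{E:good} is thus at most $(\lambda+2\epsilon)|I|+B_j$. Put $l_j=\lceil j(\lambda+2\epsilon)\rceil\le j$. For all large $j$, the trial $(l_j,i)$ does not fail if it is reached.

\step{3}{Cost of an epoch}
It follows that, for large $j$, every trial carried out in epoch $j$ has $l\le l_j$. By the failure rule, a trial at level $l$ costs at most $l/j$ times its length, plus $B_j+1$. There are at most $j^2$ trials, so the epoch costs at most
\[
B_j+\Big(\lambda+2\epsilon+\frac1j\Big)j^3B_j+j^2(B_j+1).
\]
Its length is $(j^3+1)B_j$, so its average cost is at most $\lambda+2\epsilon+o(1)$. Since $t_{j+1}/t_j\to1$, the upper limit in (i) is at most $\lambda+2\epsilon$. Let $\epsilon\downarrow0$ and $\lambda\downarrow\sup_{\LX}J^*$.

\step{4}{Exploration}
Let $O\subseteq\X$ and $W\subseteq\U$ be nonempty and open, and put $G=O\times W$. Let $e_n(x)$ be the expected number of visits to $G$ in $n$ steps from $x$ when the actions are i.i.d.\ with law $\xi$. Then $e_0=0$ and
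\[
e_{n+1}(x)=\int\big(\chi_G(x,u)+\T e_n(x,u)\big)\,\xi(du).
\]
By induction, $e_n$ and $\T e_n$ are lower semicontinuous. Let $F$ be the set on which all $e_n$ vanish; it is disjoint from $O$. If $x\in F$, then $\T e_n(x,\cdot)=0$ $\xi$-almost everywhere, and hence everywhere, because $\xi$ has full support. So $\T(F|x,u)=1$ for all $u$, and no policy reaches $O$ from $x$. As $\T$ communicates, $F$ is empty.

The open sets $O_n=\{e_n>1/n\}$ therefore increase to $\X$. Apply stability with $\epsilon=1/2$, and use \eqref{E:time}. For some $n$, there are infinitely many times $s$ at which $X_s\in O_n$ and at least $n$ steps of an exploration phase remain. At such a time, the conditional probability of a visit to $G$ within $n$ steps is at least $1/n^2$. By L\'evy's zero-one law, $G$ is visited infinitely often, outside a null set. Countably many sets $G$ of this form make up a base of $\K$, which proves (ii). \done

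\begin{corollary}\label{C:optimal}
Let Assumptions \ref{A:standing} and \ref{A:stab} hold, and suppose that $J^*$ is a constant $j^*$. Then, for every initial state $x$,
\[
\lim_{t\to\infty}\frac1t\sum_{s<t}c(Z_s)=j^*\quad\text{almost surely under }\gamma^\star,
\qquad J(\T,x,\gamma^\star)=J^*(x).
\]
If $\T$ also communicates, then, almost surely on the same trajectory, the posterior $\Theta_t^\star$ satisfies \eqref{E:cons} for every compact $C\subseteq\K$ and every $\epsilon>0$.
\end{corollary}

\pf Combine Proposition \ref{P:stab}, Theorem \ref{T:control} and bounded convergence. The last assertion follows from Theorems \ref{T:control}(ii) and \ref{T:prior}. \done

\begin{remark}[Comparison with \cite{MY}]
Under Assumption \ref{A:stab}(b), the average cost optimality equation has a bounded solution, so $J^*$ is automatically constant \cite[Chapter 3]{HLbook}. If an exhaustive policy also exists, the state law under it converges in total variation to a law with full support, so $\T$ communicates. Both conclusions of the corollary therefore hold at every kernel in the setting of \cite[Section 3.2]{MY}.

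The corollary also applies to any system $X_{t+1}=F(X_t,U_t)$ on a compact space in which $F$ is unknown and continuous and each state can be steered to every other. Here $J^*$ is constant because finitely many steps do not affect the average cost. Unless $F$ is constant, such a system satisfies neither a Dobrushin nor a minorization condition.
\end{remark}

\begin{remark}[Using the posterior]
The policy $\gamma^\star$ does not consult the posterior, but it can be made to. At each level $l$, one may first run a trial of any policy computed from $\Theta_t^\star$, with the same failure rule. This adds $j$ trials to epoch $j$ and does not otherwise affect the proof.
\end{remark}

\subsection{None of the hypotheses can be removed}

\begin{proposition}\label{P:sharp}
Suppose that any one of the following is dropped from Corollary \ref{C:optimal}: (i) constancy of $J^*$; (ii) Assumption \ref{A:stab}; (iii) the weak Feller property. Then there are $\X$, $\U$, $c$ and $x$ such that every policy $\gamma$ has $J(\T,x,\gamma)\ge J^*(x)+\frac12$ for some kernel $\T$ satisfying the remaining hypotheses.
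\end{proposition}

\pf In all cases $\U=\{0,1\}$.

(i) Take an initial state $x$ and two absorbing states, with costs $0$ and $1$. From $x$, one action leads to each absorbing state. There are two such kernels. Both have $J^*(x)=0$, and the costs of any policy under the two add up to one.

(ii) We encode the prediction of an arbitrary binary sequence, as in \cite{RH06}. Let $\X=\{1/n:n\ge1\}\times\{0,1\}$, let the cost be the second coordinate of the state, and let $x=(1,0)$. For $\theta\in\{0,1\}^{\mathbb{N}}$, the kernel $\T_\theta$ sends $(1/n,b)$ under the action $u$ to $(1/(n+1),\chi_{\{u\ne\theta_n\}})$. The space is discrete, so $\T_\theta$ is weak Feller, and $J^*\equiv0$. If $\theta$ is drawn by fair coin tosses, every policy has mean cost $\frac12$ at each time $t\ge1$. By the reverse Fatou lemma, the mean of $J(\T_\theta,x,\gamma)$ over $\theta$ is at least $\frac12$.

(iii) Add the states $(0,0)$ and $(0,1)$ to the model in (ii), and send both to $(0,0)$. Now $\X$ is compact, $c$ is continuous and $J^*\equiv0$. The argument in (ii) is unchanged. \done

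\section{Concluding Remarks}

One policy is exactly optimal for all weakly continuous models that have constant optimal cost and satisfy Assumption \ref{A:stab}. One prior identifies every weakly continuous kernel in the interior of the set that the trajectory explores. Neither construction uses a class of candidates, a modulus of continuity, a mixing constant or a density of the true kernel.

Like the results of \cite{MY}, ours give no rate of convergence, and the constructions are not meant to be computationally efficient. The kernels charged by $\Theta^\star$ are quantized, so they need not be weak Feller themselves. We do not know whether some prior achieves identification on the boundary of $\LZ$ as well.

\section*{Appendix: Proof of Proposition \ref{P:stab}}

Case (a) is immediate. In the other cases it is enough to consider rational $\epsilon$ and covers by basic sets $G_1,G_2,\dots$. We find a finite union $O$ of these sets and constants $C,\kappa>0$ such that
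\begin{equation}\label{E:tail}
P\Big(\sum_{s\in I}\big(\chi_{O^c}(X_s)-\epsilon\big)>y\Big)\le Ce^{-\kappa y}
\tag{A.1}
\end{equation}
for all intervals $I$ and all $y\ge0$. Taking $y=\sqrt t$, summing over the at most $(t+1)^2$ intervals in $[0,t]$, and applying the Borel--Cantelli lemma then gives the bound of Definition \ref{D:stable} with $\theta=1/2$. There are only countably many pairs $(O,\epsilon)$, so one null set serves for all covers.

\smallskip
\emph{Case (b).} Put $\bar{\T}g(x)=\sup_u\T g(x,u)$. Since $\T$ is weak Feller and $\U$ is compact, $\bar{\T}$ maps bounded upper semicontinuous functions to functions of the same kind. If such functions satisfy $g_m\downarrow0$ pointwise, then $\bar{\T}g_m\downarrow0$ pointwise, by monotone convergence and Dini's theorem on $\U$. Condition (b) implies that the oscillation of $\bar{\T}g$ is at most $\beta$ times that of $g$.

Let $g_m$ be the indicator of the complement of $G_1\cup\dots\cup G_m$, and fix a state $x_0$. Choose $n\ge1$ with $\beta^n\le\epsilon/4$, and then $m$ with $\bar{\T}^ng_m(x_0)\le\epsilon/4$. Then $\bar{\T}^ng_m\le\epsilon/2$ everywhere. Put $O=G_1\cup\dots\cup G_m$. Under any policy, the conditional probability that $X_{s+n}\notin O$, given the history up to $X_s$, is at most $\epsilon/2$.

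Split $I\cap[n,\infty)$ into residue classes modulo $n$ and apply \eqref{E:H} to each. For $y\ge n$, the left side of \eqref{E:tail} is at most $n\exp(-4\epsilon(y-n)/n)$. This proves \eqref{E:tail}.

\smallskip
\emph{Case (c).} Define $\kappa>0$ by $e^{-\kappa}=(1+\beta)/2$. Choose $a\ge1$ with $b\le\epsilon\kappa a$, and put $\tilde V=V+a$. Everywhere,
\[
\T\tilde V\le\tilde V+b\le e^{\epsilon\kappa}\tilde V .
\]
Outside a sufficiently large sublevel set of $V$ we also have $\T\tilde V\le\beta V+b+a\le e^{-\kappa}\tilde V$. This sublevel set is compact, so it lies in a finite union $O$ from the cover. Thus
\[
\T\tilde V(x,u)\le e^{\kappa(\epsilon-\chi_{O^c}(x))}\tilde V(x)\qquad\text{on }\K .
\]
For each $r$, the process $\tilde V(X_t)\exp\big(\kappa\sum_{r\le s<t}(\chi_{O^c}(X_s)-\epsilon)\big)$, $t\ge r$, is therefore a supermartingale. If $x$ is the initial state, its mean at $t=r$ is at most $C=V(x)+b/(1-\beta)+a$. Since $\tilde V\ge1$, Markov's inequality gives \eqref{E:tail}. \done

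\end{document}
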